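# The statistical price of one projection in distance metric learning

Claude

*Autonomous unpublished manuscript*

**Sample size thresholds for smooth strongly convex objectives**

## Abstract

Distance metric learning (DML) fits a positive semi-definite (PSD) matrix to the pairs formed from $N$ labeled examples in dimension $d$. Analyses often drop the PSD constraint, and algorithms often restore it by a single projection after training. We ask how many examples these shortcuts cost. We consider a smooth convex loss with a fixed distance threshold, a Frobenius regularizer, and data in which finitely many informative features are accompanied by Gaussian noise. The constrained minimizer has vanishing excess risk once $N\gg d$. The unconstrained minimizer fails at $N\asymp d^2$, and beyond this scale its excess risk is asymptotic to an explicit multiple of $d^2/N$. Projecting it onto the PSD cone raises the requirement to order $d^3$: the risk tends to infinity throughout $d\ll N\ll d^3$. At the scale $d^3$ we compute the limiting risk and find a sharp threshold, determined by the edge of the semicircle law.

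**Keywords** Distance metric learning · Excess risk · Positive semi-definite projection · Phase transition

## 1 Introduction

Nearest neighbor classification, clustering and verification all depend on how instances are compared. Distance metric learning chooses the comparison from data, so that instances of one class are close and instances of different classes are far apart (Xing et al. 2003; Weinberger and Saul 2009). The standard model is the squared Mahalanobis distance

$$\mathrm{Dis}^2_M(\mathbf x_i,\mathbf x_j)=(\mathbf x_i-\mathbf x_j)^\top M(\mathbf x_i-\mathbf x_j),$$

where $M$ lies in the PSD cone $\mathcal S_d^+$ inside the space $\mathcal S_d$ of symmetric $d\times d$ matrices.

Let $\mathbf z_i=(\mathbf x_i,y_i)$, $i=1,\dots,N$, be i.i.d. examples. Put $q_{ij}=1$ if $y_i=y_j$ and $q_{ij}=-1$ otherwise. For a loss $\ell$, a fixed threshold $\gamma$ and a weight $\lambda>0$, the empirical and expected objectives are

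$$\hat F(M)=\underbrace{\frac1{N(N-1)}\sum_{i\ne j}\ell\big(q_{ij}(\gamma-\mathrm{Dis}^2_M(\mathbf x_i,\mathbf x_j))\big)}_{\epsilon_N(M)}+\lambda\|M\|_F^2,\tag{1}$$

$$F(M)=\underbrace{\mathbb E\,\ell\big(q_{12}(\gamma-\mathrm{Dis}^2_M(\mathbf x_1,\mathbf x_2))\big)}_{\epsilon(M)}+\lambda\|M\|_F^2.\tag{2}$$

Ye et al. (2019) prove fast rates in $N$ for this problem. They pose it over $\mathcal S_d^+$, observe that their proof uses only the symmetry of $M$, and therefore omit the constraint in their experiments on Gaussian classes. A symmetric solution need not define a distance. The usual remedy is to replace its negative eigenvalues by zero, an operation we write as $M\mapsto M_+$. This gives three learners:

$$\hat M_{\rm c}=\arg\min_{M\in\mathcal S_d^+}\hat F(M),\qquad \hat M=\arg\min_{M\in\mathcal S_d}\hat F(M),\qquad \hat M_+ .$$

We call them the *constrained*, *relaxed* and *projected* metrics. Do they need the same number of examples? One might expect so, since projection never increases the Frobenius distance to a PSD target.

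We show that they differ by powers of the dimension, even when the constraint costs nothing in the expected objective. In that case the excess risks behave as follows.

| Learner | Fails when | Succeeds when |
|---|---|---|
| Constrained | | $N\gg d$ |
| Relaxed | $N\asymp d^2$ | $N\gg d^2$ |
| Projected | $N\gg d$ and $\liminf N/d^3<\tau_{\rm c}$ | $\liminf N/d^3\ge\tau_{\rm c}$ |

The constant $\tau_{\rm c}>0$ is explicit. The last row is our main result.

Section 2 reviews earlier work and Sect. 3 states the theorems. Section 4 discusses their scope, and Sect. 5 adds a result for the square loss. The proofs are in Sect. 6, followed by a discussion.

## 2 Related work

Early algorithms maintain the PSD constraint during training (Xing et al. 2003; Weinberger and Saul 2009). Chechik et al. (2010) found empirically that one projection at the end can suffice. Qian et al. (2015a, b) build on this under the name *one-projection paradigm*. Their guarantees compare approximate and exact solutions of the empirical problem. These three papers use triplet losses, a difference we return to in Remark 3. The one-projection method of Mahdavi et al. (2012) is of another kind, since it converges to the constrained solution.

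Generalization of DML has been studied through stability (Jin et al. 2009) and through the complexity of the hypothesis class (Verma and Branson 2015; Cao et al. 2016; Mason et al. 2017). Ye et al. (2019) obtain the rate $\mathcal O(1/N)$, and $\mathcal O(1/N^2)$ when the optimal loss is small. Li and Liu (2021) prove such rates for nonconvex pairwise problems under a gradient dominance condition. These results do not separate the three learners, and to our knowledge the risk of the projected metric has not been determined.

The closest ideas come from other fields. Slawski et al. (2015) show that a PSD constraint can replace nuclear norm regularization in trace regression. Our Theorem 1 adapts their principle to pairs and general losses, and serves as the baseline. In fixed dimension, projection onto an orthant is known to increase some quadratic risks; see Freyberger and Kappenberg (2026) and the references there. The semicircle law has been used to analyze eigenvalue truncation in quantum tomography (Scholten and Blume-Kohout 2018) and for correlation matrices (Hansen 2026). Our contribution is the behavior of the projected empirical minimizer for all $N\gg d$. This includes the range $N\ll d^2$, where there are fewer examples than parameters and the usual local expansion fails.

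## 3 Analysis of the three learners

We first specify the model and then state the results.

### 3.1 Preliminaries

**Assumption 1** The loss is non-negative and twice continuously differentiable, with $0<\ell''\le\beta$ and $\ell'(0)<0$.

**Assumption 2** An instance is $\mathbf x=(\mathbf u,\mathbf g)\in\mathbb R^k\times\mathbb R^n$, where $d=k+n$ and $\mathbf g\sim\mathcal N(0,I_n)$ is independent of $(\mathbf u,y)$. The law of $(\mathbf u,y)$ is fixed and has finitely many classes, at least two. In each class, $\mathbf u$ is sub-Gaussian with support $\mathbb R^k$. With $\delta=\mathbf u_1-\mathbf u_2$,

$$\mathbb E[\delta\delta^\top\mid y_1=y_2]\ne\mathbb E[\delta\delta^\top\mid y_1\ne y_2].\tag{3}$$

Condition (3) says that some Mahalanobis distance distinguishes the two kinds of pairs on average. All three learners commute with rotations, so they make no use of the coordinates in Assumption 2.

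Throughout, $d\to\infty$, $N/d\to\infty$, and $\lambda=\lambda_d>0$ converges to some $\lambda_0\in[0,\infty)$. We write $a\ll b$ for $a/b\to0$. The symbols $O_P$ and $o_P$ have their usual meanings, and $Y=\Omega_P(b)$ means $\lim_{\eta\downarrow0}\limsup_d\Pr(Y<\eta b)=0$.

Let $M^*$ minimize $F$ over $\mathcal S_d$. Its limit is described by the reduced objective

$$f(B,t)=\mathbb E\,\phi(t+\delta^\top B\delta)+\lambda_0\|B\|_F^2,\qquad \phi(s)=\ell(q_{12}(\gamma-s)),$$

on $\mathcal S_k\times\mathbb R$. Here $t$ is the mean distance contributed by the noise features. We write $f_0$ for $f$ without its regularizer. Lemma 1 below shows that $f$ has a unique minimizer $(B^*,t^*)$ and that $F(M^*)\to f(B^*,t^*)$. Define

$$s^*=t^*+\delta^\top B^*\delta,\qquad a(\mathbf u_1,y_1)=\mathbb E[\phi'(s^*)\mid \mathbf u_1,y_1],$$

$$\sigma^2=\mathbb E\,a^2,\qquad \kappa=4\,\mathbb E\phi''(s^*)+\lambda_0 .$$

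The same lemma shows that $\sigma>0$.

A learner is *consistent* if its expected objective minus $F(M^*)$ tends to zero in probability. The problem is *regular* if $B^*\succeq0$ and $t^*>0$. In a regular problem the PSD matrix $\bar M=B^*\oplus\frac{t^*}{2n}I_n$ satisfies $F(\bar M)-F(M^*)\to0$, so the constraint is asymptotically free.

### 3.2 Excess risk of the three learners

Assumptions 1 and 2 are in force in all theorems.

**Theorem 1** (Constrained metric)

$$F(\hat M_{\rm c})-\min_{M\in\mathcal S_d^+}F(M)=O_P\left(\sqrt{\frac dN}\,\log\frac Nd\right).$$

**Theorem 2** (Relaxed metric) *We have*

$$F(\hat M)-F(M^*)=\Omega_P\left(\frac{Nd^2}{(N+d^2)^2}\right).\tag{4}$$

*Moreover, if $N\gg d^2$, then*

$$F(\hat M)-F(M^*)=\left(\frac{\sigma^2}{\kappa}+o_P(1)\right)\frac{d^2}{N}.\tag{5}$$

**Theorem 3** (Projected metric) *Let $\zeta$ have the semicircle density $\frac2\pi\sqrt{1-s^2}$ on $[-1,1]$.*

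*(a) If $N\ll d^3$, then both $\mathrm{Tr}\,\hat M_+$ and $\epsilon(\hat M_+)$ are*

$$\Omega_P\left(\min\left\{\sqrt{N/d},\ \sqrt{d^3/N}\right\}\right).$$

*In particular, they tend to infinity in probability.*

*(b) If $N/d^3\to\tau\in(0,\infty]$, then in probability*

$$F(\hat M_+)\longrightarrow f\left(B^*_+,\ \mathbb E\Big(t^*+\frac{4\sigma}{\kappa\sqrt\tau}\,\zeta\Big)_+\right).$$

*(c) In a regular problem, $\hat M_+$ is consistent if and only if*

$$\liminf\frac N{d^3}\ \ge\ \tau_{\rm c}:=\left(\frac{4\sigma}{\kappa\,t^*}\right)^2 .$$

**Remark 1** Each example occurs in many pairs, and $a$ is its average loss derivative over them. The relaxed learner uses the noise features to fit these averages. For $N\gg d^2$ this leaves about $d$ error eigenvalues of size $\sqrt{d/N}$, whose positive and negative contributions to a new distance cancel. Projection removes the cancellation. It adds an amount of order $d\sqrt{d/N}$ to a typical distance, unless the error eigenvalues are smaller than the level $t^*/(2n)$ of the optimal noise block.

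**Remark 2** Tuning $\lambda$ does not help. If $d\ll N\ll d^3$, then for *every* deterministic positive sequence $\lambda_d$,

$$\epsilon(\hat M_+)\ge\min_t f_0(0,t)-o_P(1).$$

Thus the projected metric is no better than assigning one constant distance to all pairs. To prove this, pass to a subsequence on which $\lambda_d$ converges in $[0,\infty]$. A finite limit is covered by Theorem 3(a). If $\lambda_d\to\infty$, then $\|\hat M_+\|_F^2\le\hat F(0)/\lambda_d\to0$. The claim then follows from (F1) in Sect. 6 and the continuity of the finite convex function $B\mapsto\min_tf_0(B,t)$.

**Remark 3** The damage concerns comparison with the threshold. If $\lambda_0>0$ and $d\ll N\ll d^3$, then $\|\hat M_+\|_F$ stays bounded while its trace diverges. By (8) below, the distance of a new pair tends to infinity in probability, so almost all pairs are declared dissimilar. A common shift of distances does not change their order. The cubic threshold therefore does not conflict with the reported success of one projection for triplet losses.

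**Remark 4** One power of $d$ can be recovered cheaply. Project $\hat M$ instead onto $\{M\succeq0:\mathrm{Tr}\,M=\mathrm{Tr}\,\hat M\}$, as is done in tomography (Smolin et al. 2012; Guţă et al. 2020). In a regular problem with $N\gg d^2$, Lemma 1 and (16) below give $\|\hat M-\bar M\|_F\to0$ and $\mathrm{Tr}\,\hat M\to\mathrm{Tr}\,\bar M$. The set thus contains a matrix $(1+o_P(1))\bar M$. Projection is non-expansive, so the result also approaches $\bar M$ in Frobenius norm and in trace. It is consistent by (F2) in Sect. 6.

## 4 Applications to common losses and data models

Assumption 1 holds for the square loss $(s-1)^2$, the log loss $\log(1+e^{-s})$, and the smoothed hinge loss $\rho\log(1+e^{(1-s)/\rho})$.

Theorems 1 and 3(a) need less. Their proofs use only that $\ell$ is non-negative, convex and $\beta$-smooth, with $\ell'(0)<0$. If $f$ then has several minimizers, one argues along subsequences on which the pair $(B_d,t_d)$ of Lemma 1 converges. The gap between $d$ and $d^3$ therefore also holds for the squared hinge loss and the piecewise quadratic smooth hinge loss. This covers every smooth loss listed by Ye et al. (2019).

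Assumption 2 includes every finite Gaussian mixture with identity covariance and fixed distinct means. It also allows classes that are multimodal, or that differ only in covariance, within the informative subspace. Theorem 1 does not need the noise model at all. It requires only that $\mathbf x_1-\mathbf x_2$ be uniformly sub-Gaussian and that the matrix $S_+$ of Sect. 6 have eigenvalues bounded away from zero.

## 5 Analysis of the square loss

The lower bound (4) tends to zero for $N\ll d^2$. For the square loss we can identify what the relaxed learner does in this range. Let $\Sigma=\mathrm{Cov}(\mathbf u)$, let $\pi_y$ be the class probabilities, and put $\mu_y=\mathbb E[\mathbf u\mid y]-\mathbb E\mathbf u$.

**Theorem 4** *Let $\ell(s)=(s-1)^2$ and $d\ll N\ll d^2$. Then $\|\hat M-B^\circ\oplus0\|_F\to0$ in probability, where $B^\circ$ is the solution of*

$$\Sigma B^\circ\Sigma+\frac{\lambda_0}4B^\circ=\sum_y\pi_y^2\,\mu_y\mu_y^\top .$$

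*Consequently $F(\hat M)\ge\min_tf(B^\circ,t)-o_P(1)$, and $\hat M$ is inconsistent whenever $B^\circ\ne B^*$.*

**Remark 5** As in linear discriminant analysis, the limit depends only on the class probabilities, the class means and the total covariance. If the class means coincide, then $B^\circ=0$, although $B^*\ne0$.

**Remark 6** Take two equally likely classes $\mathcal N(\pm\mu,I_d)$ with $\|\mu\|=1$, the square loss, $\gamma=2$ and $\lambda_0=0$. This is the synthetic model of Ye et al. (2019), with a fixed class separation and a full matrix $M$. The Appendix shows that it is regular and computes its constants. Among sequences with $N\gg d$:

- The constrained metric is always consistent.
- The relaxed metric is consistent exactly when $N\gg d^2$. Its excess risk is then $(\frac3{196}+o_P(1))\,d^2/N$, and it is at least $\frac9{112}-o_P(1)$ when $N\ll d^2$.
- The projected metric is consistent exactly when $\liminf N/d^3\ge\frac1{96}$.

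## 6 Proofs of the theorems

We use two arguments. The first shows that the relaxed learner overfits by an amount that only a matrix of large nuclear norm can achieve. It applies for all $N\gg d$. The second is a local expansion for $N\gg d^2$, which gives the constants. The lemmas are proved after the theorems.

For a function of a pair, $U_N$ denotes its average over the training pairs and $P$ its expectation over a new pair. We write

$$A=(\mathbf x_1-\mathbf x_2)(\mathbf x_1-\mathbf x_2)^\top,\quad D_M=\langle M,A\rangle,\quad q=q_{12},\quad \xi=\mathbf g_1-\mathbf g_2,\quad r=d/\sqrt N.$$

The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm and $\|\cdot\|_{\psi_1}$ the sub-exponential norm. Positive constants $c,C$ do not depend on $d$ or $N$.

Non-negativity, smoothness and the tangent of $\ell$ at zero give

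$$c\,(qs)_+-C\le\phi(s)\le C(1+s^2),\qquad|\phi'(s)|\le C(1+|s|).\tag{6}$$

Split $M$ into blocks $M_{uu},M_{ug},M_{gg}$. Put $t(M)=2\,\mathrm{Tr}\,M_{gg}$ and $\|M\|_\circ^2=\|M\|_F^2+t(M)^2$. Then

$$D_M=\delta^\top M_{uu}\delta+2\delta^\top M_{ug}\xi+\xi^\top M_{gg}\xi,\qquad \xi\sim\mathcal N(0,2I_n).$$

Given the informative features and labels, its mean and variance are

$$\bar D_M=t(M)+\delta^\top M_{uu}\delta,\qquad 8\|M_{ug}^\top\delta\|^2+8\|M_{gg}\|_F^2 .\tag{7}$$

Moment equivalence for Gaussian quadratic polynomials gives the first two bounds below. The spectral decomposition of $M$ gives the third.

$$\|D_M-\bar D_M\|_4\le C(\|M_{ug}\|_F+\|M_{gg}\|_F),\qquad\|D_M\|_4\le C\|M\|_\circ,\qquad\|D_M\|_{\psi_1}\le C\|M\|_* .\tag{8}$$

Jensen's inequality and (6)–(8) yield two facts.

**(F1)** $\epsilon(M)\ge f_0(M_{uu},t(M))$.

**(F2)** If $\|M-B\oplus0\|_F\to0$ and $t(M)\to t$, then $F(M)\to f(B,t)$. The same holds with convergence in probability.

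**Lemma 1** *The function $f$ has a unique minimizer, with $B^*\ne0$, $\mathbb Ea=0$ and $\sigma>0$. Moreover $M^*=B_d\oplus\frac{t_d}{2n}I_n$, where $(B_d,t_d)\to(B^*,t^*)$. In particular, $\|M^*\|_*=O(1)$, $\|D_{M^*}-s^*\|_4\to0$ and $F(M^*)\to f(B^*,t^*)$.*

**Lemma 2** *(a) If a function $\nu$ of a pair satisfies $|\nu|\le\sqrt{N/d}$ and $\|\nu\|_4\le C$, then*

$$\mathbb E\|(U_N-P)[\nu A]\|_{\rm op}\le C\sqrt{d/N}.$$

*(b) Let $\psi$ be $L$-Lipschitz with $\psi(0)=0$. It may depend on the pair. Then*

$$\mathbb E\sup_{\|M\|_*\le K}|(U_N-P)\psi(D_M)|\le CLK\sqrt{d/N},\qquad \mathbb E\sup_{\|M\|_F\le K}|(U_N-P)\psi(D_M)|\le CLKr .$$

Let $S_\pm=P[\mathbb 1\{q=\pm1\}A]$ and $\hat S_\pm=U_N[\mathbb 1\{q=\pm1\}A]$. Each $S_\pm$ is the direct sum of a fixed positive definite matrix and $2\Pr(q=\pm1)I_n$. By Lemma 2(a), with probability tending to one,

$$cI\preceq S_\pm,\ \hat S_\pm\preceq CI.\tag{9}$$

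Since $\hat F(0)\le C$, the lower bound in (6) gives

$$\langle\hat M_{\rm c},\hat S_+\rangle\le C,\qquad\langle\hat M,\hat S_-\rangle\ge-C,\qquad \epsilon(M)\ge c\,\mathrm{Tr}\,M-C\ \text{ for }M\succeq0.\tag{10}$$

***Proof of Theorem 1*** Let $M_{\rm c}$ minimize $F$ over $\mathcal S_d^+$. By (9), (10) and $F(0)\le C$, both $M_{\rm c}$ and $\hat M_{\rm c}$ have trace at most a constant $K$, with probability tending to one. They are PSD, so this bounds their nuclear norms.

For $L\ge1$, let $\phi_L$ equal $\phi$ on $[-L,L]$ and continue along its tangents outside. Then $\phi_L$ is $CL$-Lipschitz, and $0\le\phi(s)-\phi_L(s)\le\frac\beta2s^2\mathbb 1\{|s|>L\}$. Apply (8) to this difference and Lemma 2(b) to $\phi_L-\phi(0)$. Since $(U_N-P)\phi(0)=O_P(N^{-1/2})$, we obtain

$$\sup_{\|M\|_*\le K}\big(F(M)-\hat F(M)\big)\le Ce^{-cL}+O_P\big(L\sqrt{d/N}\big).$$

Also $\hat F(\hat M_{\rm c})\le\hat F(M_{\rm c})=F(M_{\rm c})+O_P(N^{-1/2})$, by Chebyshev's inequality. Take $L=C\log(N/d)$. □

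***Proof of Theorem 2*** Let $w=\phi'(D_{M^*})$. Stationarity gives $P[wA]+2\lambda M^*=0$, so

$$G:=\nabla\hat F(M^*)=(U_N-P)[wA].$$

With $a_i=a(\mathbf u_i,y_i)$, define

$$X_i=0\oplus\Big(\mathbf g_i\mathbf g_i^\top-\frac{\|\mathbf g_i\|^2}nI_n\Big),\qquad W=\frac1N\sum_{i=1}^Na_iX_i .$$

The matrix $W$ is traceless and supported on the noise block.

**Lemma 3** *We have $\|W\|_F^2=(\sigma^2+o_P(1))r^2$, $\ \|G-2W\|_F=o_P(r)$, and $U_ND_W^4=O_P((r+r^2)^4)$.*

*Step 1: the amount of overfitting.* By smoothness,

$$\hat F(M^*-\theta W)\le\hat F(M^*)-\theta\langle G,W\rangle+\theta^2\Big(\frac\beta2U_ND_W^2+\lambda\|W\|_F^2\Big).$$

Minimizing over $\theta$ and using Lemma 3 gives

$$\Gamma:=\hat F(M^*)-\hat F(\hat M)\ge\frac{\langle G,W\rangle^2}{2\beta U_ND_W^2+4\lambda\|W\|_F^2}=\Omega_P\Big(\frac{r^2}{1+r^2}\Big).\tag{11}$$

*Step 2: curvature of the expected objective.* Let

$$H(\Delta)=\tfrac12P[\phi''(s^*)D_\Delta^2]+\lambda_0\|\Delta\|_F^2 .$$

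By (7),

$$H(\Delta)=\tfrac12P[\phi''(s^*)\bar D_\Delta^2]+4P\big[\phi''(s^*)\|\Delta_{ug}^\top\delta\|^2\big]+4P[\phi''(s^*)]\,\|\Delta_{gg}\|_F^2+\lambda_0\|\Delta\|_F^2 .$$

Since $\phi''>0$ and $\delta$ has full support, the first term is a fixed positive definite form in $(\Delta_{uu},t(\Delta))$, and $P[\phi''(s^*)\delta\delta^\top]\succ0$. Adding a multiple of $W$ to $\Delta$ affects only the terms in $\|\Delta_{gg}\|_F^2$, whose total coefficient is $\kappa$. Hence

$$c\|\Delta\|_\circ^2\le H(\Delta)\le C\|\Delta\|_\circ^2,\qquad H(\Delta+W/\kappa)=H(\Delta)+2\langle W,\Delta\rangle+\|W\|_F^2/\kappa.\tag{12}$$

Define the remainder

$$\mathcal R(s)=\phi(D_{M^*}+s)-\phi(D_{M^*})-ws=s^2\int_0^1(1-\theta)\,\phi''(D_{M^*}+\theta s)\,d\theta .$$

Take any deterministic sequence with $\|\Delta\|_\circ\to0$ and set $s=D_\Delta$. The integral is bounded and tends in probability to $\frac12\phi''(s^*)$, so it converges in $L^2$. The Cauchy–Schwarz inequality and (8) give

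$$F(M^*+\Delta)-F(M^*)=P\mathcal R(D_\Delta)+\lambda\|\Delta\|_F^2=H(\Delta)+o(\|\Delta\|_\circ^2).\tag{13}$$

The sequence was arbitrary, so the error is uniform as $d\to\infty$ and $\|\Delta\|_\circ\to0$. By (12) and convexity, for all large $d$ and all $\Delta$,

$$F(M^*+\Delta)-F(M^*)\ge c\min\{\|\Delta\|_\circ^2,1\}.\tag{14}$$

Convexity of $\hat F$ gives $\Gamma\le\|G\|_F\|\hat M-M^*\|_F$, and $\|G\|_F=O_P(r)$. Thus $\|\hat M-M^*\|_F=\Omega_P(r/(1+r^2))$ by (11). Together with (14), this proves (4).

*Step 3: expansion of the minimizer.* Suppose $r\to0$. Let $\tilde{\mathcal R}(s)$ be $\mathcal R$ evaluated at the point of $[-\sqrt r,\sqrt r]$ nearest to $s$. The function $\mathcal R$ is convex and $\beta$-smooth, with $\mathcal R(0)=\mathcal R'(0)=0$. So $\tilde{\mathcal R}$ is $\beta\sqrt r$-Lipschitz and

$$0\le\mathcal R(s)-\tilde{\mathcal R}(s)\le\beta s^4/(2r).$$

Consider the ball $\|\Delta\|_\circ\le(\sigma/\kappa+2)r$. Uniformly on it, Lemma 2(b) gives $(U_N-P)\tilde{\mathcal R}(D_\Delta)=O_P(r^{5/2})$, and (8) gives $P(\mathcal R-\tilde{\mathcal R})(D_\Delta)=O(r^3)$. We have

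$$\hat F(M^*+\Delta)-\hat F(M^*)=\langle G,\Delta\rangle+U_N\mathcal R(D_\Delta)+\lambda\|\Delta\|_F^2 .$$

Replace $\mathcal R$ by $\tilde{\mathcal R}$ and use Lemma 3, (12) and (13). Uniformly on the ball,

$$\hat F(M^*+\Delta)-\hat F(M^*)\ge H(\Delta+W/\kappa)-\|W\|_F^2/\kappa-o_P(r^2).\tag{15}$$

At $\Delta=-W/\kappa$, the replacement costs at most $CU_ND_W^4/r=O_P(r^3)$. So (15) is an equality there, up to $o_P(r^2)$.

Fix $\eta\in(0,1)$. With probability tending to one, the sphere $\|\Delta+W/\kappa\|_\circ=\eta r$ lies in the ball. Everywhere on this sphere, $\hat F(M^*+\Delta)$ exceeds its value at the center by at least $c\eta^2r^2-o_P(r^2)$. By convexity the minimizer lies inside the sphere, as in Pollard (1991). Therefore

$$\|\hat M-M^*+W/\kappa\|_\circ=o_P(r).\tag{16}$$

Now (12) and (13) give $F(\hat M)-F(M^*)=\|W\|_F^2/\kappa+o_P(r^2)$, which is (5). □

***Proof of Theorem 3*** *(a)* Let $T=\sqrt{N/d}$. Since $\phi$ is convex and non-negative,

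$$\phi(D_{M^*}+s)\ge\mathbb 1\{|w|\le T\}\big(\phi(D_{M^*})+ws\big)\quad\text{for all }s.$$

Hence $\hat F(M^*+\Delta)\ge\hat F(M^*)+\langle G_T,\Delta\rangle-e_T$ for every $\Delta$, where

$$e_T=U_N\big[\phi(D_{M^*})\mathbb 1\{|w|>T\}\big],$$

$$G_T=U_N[w\mathbb 1\{|w|\le T\}A]+2\lambda M^*=(U_N-P)[w\mathbb 1\{|w|\le T\}A]-P[w\mathbb 1\{|w|>T\}A].$$

By (6), (8) and Lemma 1, $\|w\|_{\psi_1}\le C$. Hölder's inequality then bounds both $\mathbb Ee_T$ and $\|P[w\mathbb 1\{|w|>T\}A]\|_{\rm op}$ by $Ce^{-cT}$. With Lemma 2(a), this gives $\|G_T\|_{\rm op}=O_P(1/T)$.

Since $\min\{1,r^2\}\ge T^{-2}$ and $T\to\infty$, the term $e_T$ is negligible compared with the lower bound in (11). Taking $\Delta=\hat M-M^*$, we find

$$\|\hat M-M^*\|_*\ge\frac{\Gamma-e_T}{\|G_T\|_{\rm op}}=\Omega_P\big(T\min\{1,r^2\}\big)=\Omega_P\left(\min\left\{\sqrt{N/d},\sqrt{d^3/N}\right\}\right).$$

This rate diverges and $\|M^*\|_*=O(1)$, so the same bound holds for $\|\hat M\|_*$.

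It remains to show that the positive eigenvalues carry a fixed share of this norm. Write $\hat M=\hat M_+-\hat M_-$. By (9) and (10),

$$-C\le\langle\hat M,\hat S_-\rangle\le C\,\mathrm{Tr}\,\hat M_+-c\,\mathrm{Tr}\,\hat M_- .$$

Thus $\|\hat M\|_*\le C(1+\mathrm{Tr}\,\hat M_+)$, which proves the claim for the trace. The last inequality in (10) transfers it to the risk.

*(b)* We need the spectrum of $W$.

**Lemma 4** *Let $Y=\sqrt{N/n}\,W_{gg}$. For every Lipschitz function $\chi$, $\frac1n\mathrm{Tr}\,\chi(Y)\to\mathbb E\chi(2\sigma\zeta)$ in probability.*

Put $\tilde M=M^*-W/\kappa$. Projection is non-expansive in Frobenius norm, so (16) gives $\|\hat M_+-\tilde M_+\|_F=o_P(r)$. It follows that

$$|t(\hat M_+)-t(\tilde M_+)|\le2\sqrt n\,\|\hat M_+-\tilde M_+\|_F=o_P\big(\sqrt{d^3/N}\big)=o_P(1).$$

The matrix $\tilde M$ is block diagonal. By Lemmas 1 and 4 and the symmetry of $\zeta$,

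$$t(\tilde M_+)=\frac1n\mathrm{Tr}\Big(t_dI_n-\frac2\kappa\sqrt{\frac{n^3}N}\,Y\Big)_+\longrightarrow\mathbb E\Big(t^*+\frac{4\sigma}{\kappa\sqrt\tau}\zeta\Big)_+ .$$

Also $\|\hat M_+-B_+^*\oplus0\|_F\le\|\hat M-B^*\oplus0\|_F\to0$. Apply (F2).

*(c)* For $t^*>0$ and $\rho\ge0$, the mean $\mathbb E(t^*+\rho\zeta)_+$ equals $t^*$ if $\rho\le t^*$ and exceeds $t^*$ otherwise. The minimizer of $f$ is unique, so the limit in (b) is optimal exactly when $\tau\ge\tau_{\rm c}$. Apply (a) and (b) along subsequences on which $N/d^3$ converges in $[0,\infty]$. □

***Proof of Theorem 4*** By translation we may assume $\mathbb E\mathbf u=0$. Here $\phi(s)=(s-\gamma+q)^2$. Let $\mathbf e_i$ be the indicator vector of the class $y_i$ minus its mean $\pi$. Let $\Sigma_x,\Sigma_{xe},\Sigma_e$ be the covariance blocks of $(\mathbf x,\mathbf e)$, and define

$$\begin{aligned}\Psi(M)&=4P(\mathbf x_1^\top M\mathbf x_2-\mathbf e_1^\top\mathbf e_2)^2+\lambda_0\|M\|_F^2\\&=4\,\mathrm{Tr}(M\Sigma_xM\Sigma_x)-8\langle M,\Sigma_{xe}\Sigma_{xe}^\top\rangle+4\|\Sigma_e\|_F^2+\lambda_0\|M\|_F^2 .\end{aligned}$$

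This function is strongly convex, uniformly in $d$. Setting its gradient to zero shows that its minimizer is $M^\circ=B^\circ\oplus0$.

For a lower bound on $\hat F$, let $\Xi$ be the $N\times N$ matrix with entries $\mathrm{Dis}_M^2(\mathbf x_i,\mathbf x_j)-\gamma+q_{ij}$, and let $J=I-\mathbf 1\mathbf 1^\top/N$. Then

$$\epsilon_N(M)\ge N^{-2}\|\Xi\|_F^2-\frac{(1-\gamma)^2}N\ge N^{-2}\|J\Xi J\|_F^2-\frac{(1-\gamma)^2}N .$$

Multiplication by $J$ on both sides removes every term that depends on only one index. Hence $N^{-2}\|J\Xi J\|_F^2$ equals the first three terms of the expanded $\Psi$, with sample covariances in place of the true ones. We have $\|\hat\Sigma_x-\Sigma_x\|_{\rm op}=o_P(1)$ by Lemma 2(a). The other two blocks have Frobenius error $O_P(\sqrt{d/N})$, by their second moments. Uniformly in $M$, therefore,

$$\hat F(M)\ge\Psi(M)-o_P(1)(1+\|M\|_F^2).\tag{17}$$

For an upper bound, let $b_i=\mathbf u_i^\top B^\circ\mathbf u_i+2\pi^\top\mathbf e_i+\|\pi\|^2-(1+\gamma)/2$, so that

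$$D_{M^\circ}-\gamma+q=b_1+b_2-2(\mathbf u_1^\top B^\circ\mathbf u_2-\mathbf e_1^\top\mathbf e_2).$$

We cancel $b_1+b_2$ on the training pairs with $V=n^{-2}\sum_ib_iX_i$, a construction of the kind used in ellipsoid fitting (Kane and Diakonikolas 2023). Its summands are independent and centered, so $\mathbb E\|V\|_F^2=O(N/d^2)\to0$.

Evaluate $D_V$ at the training pair $(1,2)$. By (8), the summands with $i>2$ together contribute a term that tends to zero in $L^2$. For $i=1,2$,

$$n^{-2}\langle X_i,A\rangle=n^{-2}\big((\mathbf g_i^\top\xi)^2-\|\mathbf g_i\|^2\|\xi\|^2/n\big)\to1\quad\text{in }L^2,$$

and this factor is independent of $b_i$. Thus $U_N(D_V-b_1-b_2)^2=o_P(1)$. The law of large numbers for U-statistics gives $\hat F(M^\circ-V)=\Psi(M^\circ)+o_P(1)$.

Combining this with (17) yields $c\|\hat M-M^\circ\|_F^2\le o_P(1)(1+\|\hat M\|_F^2)$, which proves the convergence. The risk bound follows from (F1). □

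***Proof of Lemma 1*** Given either value of $q$, the vector $\delta$ has full support. If $P\big(q(t+\delta^\top B\delta)\big)_+=0$, the polynomial $t+\delta^\top B\delta$ is therefore both non-positive and non-negative everywhere, so $(B,t)=0$. By homogeneity, compactness and (6),

$$f_0(B,t)\ge c(\|B\|_F+|t|)-C.$$

Thus $f$ has a minimizer. It is unique because $\phi''>0$, and stationarity in $t$ gives $\mathbb Ea=0$.

Write $\phi_\pm$ for $\phi$ when $q=\pm1$. If $B^*=0$, the stationarity equations are

$$\sum_\pm\Pr(q=\pm1)\,\phi_\pm'(t^*)=0,\qquad\sum_\pm\Pr(q=\pm1)\,\phi'_\pm(t^*)\,\mathbb E[\delta\delta^\top\mid q=\pm1]=0 .$$

By (3), they force $\ell'(\gamma-t^*)=\ell'(t^*-\gamma)=0$. This is impossible, since $\ell'<0$ on $(-\infty,0]$.

We can therefore choose $\mathbf v$ with $\mathbf v^\top B^*\mathbf v\ne0$. Suppose first that this number is positive, and put $\mathbf u_1=\theta\mathbf v$ with $\theta\to\infty$. Then $s^*\to+\infty$, and $s^*\ge-C(1+\|\mathbf u_2\|^2)$ uniformly in $\theta$. We have $\phi_+'(+\infty)\ge-\ell'(0)>0$. Also $\phi_-'(+\infty)\ge0$, because $\phi_-$ is convex and non-negative. Fatou's lemma gives $\liminf a(\theta\mathbf v,y)>0$.

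If $\mathbf v^\top B^*\mathbf v<0$, the same argument uses $\phi_-'(-\infty)<0$ and $\phi_+'(-\infty)\le0$, and gives $\limsup a(\theta\mathbf v,y)<0$. In both cases the continuous function $a(\cdot,y)$ is not identically zero. Full support gives $\sigma>0$.

Finally, $F$ is strongly convex and invariant under conjugation by $I_k\oplus O$, for every orthogonal $O$. Its minimizer thus has the stated form. By (F1) and (F2),

$$f_0(B_d,t_d)+\lambda\|B_d\|_F^2\le F(M^*)\le F\Big(B^*\oplus\frac{t^*}{2n}I_n\Big)\to f(B^*,t^*).$$

So $(B_d,t_d)$ is bounded and each of its limit points minimizes $f$. The remaining claims follow from (8) and (F2). □

***Proof of Lemma 2*** For any class of functions of a pair, the expected supremum of $|U_N-P|$ does not decrease when $U_N$ is replaced by an average over $m=\lfloor N/2\rfloor$ independent pairs (Clémençon et al. 2008, Lemma A.1). We work with this average. For the Bernstein and contraction inequalities, see Boucheron et al. (2013).

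(a) Let $T=\sqrt{N/d}$. For a unit vector $\mathbf v$ and an integer $p\ge2$,

$$\mathbb E|\nu\,\mathbf v^\top A\mathbf v|^p\le T^{p-2}\|\nu\|_4^2\,\|\mathbf v^\top A\mathbf v\|_{2p}^p\le C\,p!\,(CT)^{p-2}.$$

By Bernstein's inequality, the average deviates from its mean by more than $C(\sqrt{s/N}+Ts/N)$ with probability at most $2e^{-s}$. The unit sphere has a $\frac14$-net of size at most $9^d$. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound and integration of the tail give $C(\sqrt{d/N}+Td/N)\le C\sqrt{d/N}$.

(b) Symmetrization and contraction bound the two expectations by $CLK\,\mathbb E\|m^{-1}\sum_i\varepsilon_iA_i\|$, where the $\varepsilon_i$ are independent signs. The norm is the operator norm in the first case and the Frobenius norm in the second. The argument of (a) bounds the first expected norm by $C\sqrt{d/N}$. The second is at most $(P\|A\|_F^2/m)^{1/2}\le Cr$. □

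***Proof of Lemma 3*** The variables $a_i$ have all moments and are independent of the matrices $X_i$. These matrices are centered, with $\|X_i\|_F^2=(1-\frac1n)\|\mathbf g_i\|^4$. They also satisfy $\mathbb E\langle X_i,\Delta\rangle^2=2\|\Delta\|_F^2$ for every traceless symmetric $\Delta$ supported on the noise block.

Expand $\|W\|_F^2=N^{-2}\sum_{i,j}a_ia_j\langle X_i,X_j\rangle$. The diagonal part has mean $(\sigma^2+o(1))r^2$ and variance $O(r^4/N)$. The off-diagonal part has mean zero and variance $O(d^2/N^2)=O(r^4/d^2)$. Hence $\|W\|_F^2/r^2\to\sigma^2$ in $L^2$.

For the second claim, put $Q=wA-a_1X_1-a_2X_2$, so that $G-2W=(U_N-P)Q$. Hoeffding's (1948) variance formula, applied entrywise, gives

$$\mathbb E\|G-2W\|_F^2\le\frac4N\,\mathbb E\big\|\mathbb E[Q\mid\mathbf z_1]\big\|_F^2+\frac{2\,\mathbb E\|Q\|_F^2}{N(N-1)} .$$

The last term is $O(d^2/N^2)=o(r^2)$. Replacing $w$ by $\phi'(s^*)$ changes $Q$ by $o(d)$ in $L^2$, because $\|w-\phi'(s^*)\|_4\to0$. After this replacement, the blocks of $\mathbb E[Q\mid\mathbf z_1]$ are

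$$\mathbb E[\phi'(s^*)\delta\delta^\top\mid\mathbf z_1],\qquad\mathbb E[\phi'(s^*)\delta\mid\mathbf z_1]\,\mathbf g_1^\top,\qquad a_1\big(1+\|\mathbf g_1\|^2/n\big)I_n .$$

Their expected squared Frobenius norms are $O(1)$, $O(d)$ and $O(d)$. The first term is therefore $o(r^2)$ as well.

For the third claim, write $W=W'+(a_1X_1+a_2X_2)/N$ and evaluate $D_W$ at the training pair $(1,2)$. The matrix $W'$ is independent of this pair and has $t(W')=0$. The first computation gives $\mathbb E\|W'\|_F^4=O(r^4)$, so $\|D_{W'}\|_4=O(r)$ by (8). Each remaining term is at most $|a_i|\|X_i\|_F\|A\|_F/N$ in absolute value, and so has $L^4$ norm $O(r^2)$. Thus $\mathbb E\,U_ND_W^4=O((r+r^2)^4)$. □

***Proof of Lemma 4*** This is a weighted version of the theorem of Bai and Yin (1988). We prove it by Lindeberg's replacement method, as applied to random matrices by Chatterjee (2006).

Write $Y=\sum_iV_i$ with $V_i=a_i(X_i)_{gg}/\sqrt{Nn}$. Let $V_i'=\sigma Z_i/\sqrt{Nn}$, where the $Z_i$ are the traceless parts of independent matrices from the Gaussian orthogonal ensemble with off-diagonal variance one. Then $V_i$ and $V_i'$ have the same mean and covariance. Their Frobenius norms have third moments $O((n/N)^{3/2})$.

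Fix $\theta\in\mathbb R$ and let $\Phi(Y)=\frac1n\mathrm{Tr}\,e^{\mathrm i\theta Y}$. Duhamel's formula and Hölder's inequality for Schatten norms give, for symmetric $Y$ and $V$,

$$|\partial_s\Phi(Y+sV)|\le\frac{|\theta|}n\|V\|_*,\qquad|\partial_s^3\Phi(Y+sV)|\le\frac{|\theta|^3}n\mathrm{Tr}|V|^3\le\frac{|\theta|^3}n\|V\|_F^3 .$$

Replacing the $V_i$ by the $V_i'$ one at a time therefore changes $\mathbb E\Phi$ by $O(\sqrt{n/N})$ in total. The sum $\sum_iV_i'$ has the law of $\sigma Z_1/\sqrt n$, so Wigner's theorem gives $\mathbb E\Phi(Y)\to\mathbb Ee^{2\mathrm i\theta\sigma\zeta}$.

Since $\|X_i\|_*\le2\|\mathbf g_i\|^2$, the Efron–Stein inequality gives $\mathrm{Var}\,\Phi(Y)\le CNn^{-2}\,\mathbb E\|V_1\|_*^2=O(1/n)$. The spectral distribution of $Y$ thus converges weakly, in probability, to the law of $2\sigma\zeta$. Its second moment is $N\|W\|_F^2/n^2=O_P(1)$, which extends the convergence to Lipschitz test functions. □

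## 7 Conclusion and discussion

The treatment of the PSD constraint changes the sample size of pairwise metric learning by powers of the dimension. For regular problems in our model, imposing it during training succeeds with $N\gg d$ examples. Omitting it moves the requirement to the scale $d^2$. Restoring it afterwards by the standard projection moves the requirement to $\tau_{\rm c}d^3$, and a projection that preserves the trace avoids this last loss.

The results are asymptotic, and the lower bounds use isotropic Gaussian noise and a fixed number of informative features. For correlated noise, it would be useful to know which function of the covariance spectrum replaces $d^3$. We have also not determined the limit of the relaxed metric in the range $d\ll N\ll d^2$ for losses other than the square loss.

## Appendix

We compute the constants in Remark 6. Here $k=1$, $y=\pm1$, and $u\sim\mathcal N(y,1)$ given $y$. Thus $\mathbb Eu^2=2$, $\mathrm{Var}(u^2)=6$ and $\mathbb E[uy]=1$. The two sides of (3) are $2$ and $6$. The residual splits into orthogonal terms:

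$$t+B\delta^2-2+q=(t+4B-2)+B(u_1^2-2)+B(u_2^2-2)+(y_1y_2-2Bu_1u_2).$$

Hence

$$f(B,t)=(t+4B-2)^2+28B^2-4B+1,$$

so $B^*=\frac1{14}$ and $t^*=\frac{12}7$. It follows that $a=(u^2-2)/7$, $\sigma^2=\frac6{49}$ and $\kappa=8$. Therefore $\sigma^2/\kappa=\frac3{196}$ and $\tau_{\rm c}=\frac1{96}$. Theorem 4 gives $B^\circ=\frac18$, and

$$\min_tf(B^\circ,t)-f(B^*,t^*)=28\Big(\frac18-\frac1{14}\Big)^2=\frac9{112}.$$
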